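# When do optimal transport predictions estimate probabilities? A sharp threshold for the mini-batch Sinkhorn criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The OT-procedure of Nguyen, Ecoto and Chambaz predicts binary outcomes by minimizing a mini-batch Sinkhorn divergence under an $\ell^1$ budget, and its output is read as a vector of probabilities. We determine when this reading is asymptotically correct. We assume i.i.d. data on a compact space, a universal Gibbs kernel, a fixed regularization $\gamma$, and a bounded weight $a$ on the labels in the cost. The batch size $B$ tends to infinity no faster than the square root of the sample sizes.

Suppose that the budget covers the expected number of events. Then all critical points of the batch-averaged criterion are consistent, whatever the law of the data, if and only if $\limsup aB/\gamma\le 2$. For a given law and $a\to0$, the constant 2 is replaced by an explicit threshold. Above it no local minimizer is consistent, and we compute the limiting error of the global minimizers. When $aB/\gamma\to\infty$, they become binary and their mean squared error is twice the Bayes risk.

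The budget can act abruptly. Take $a\to0$, a quadratic cost, covariates with a density, and conditional probabilities not bounded away from 0. Then any fixed relative shortfall in the budget makes all critical points asymptotically binary. As the shortfall tends to 0, their limiting error tends to twice the Bayes risk.

**Keywords.** Mini-batch, optimal transport, phase transition, reproducing kernel Hilbert space, Sinkhorn divergence, sparsity, universal consistency

## 1 Introduction

To forecast which French cities will request a declaration of natural disaster after a drought, Nguyen et al. (2024) introduced the *OT-procedure*. It attaches a number $\theta_n\in[0,1]$ to each unlabelled city, so that the completed sample is close to a labelled sample in Sinkhorn divergence. The divergence is evaluated on mini-batches, and a bound on $\|\theta\|_1$ encourages zeros. The authors prove that the full-batch iterations converge to a critical point. They then interpret $\theta_n$ as a probability and score it by mean squared error.

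It is not clear that the criterion supports this interpretation. It rewards predictions whose joint law with the covariates resembles that of the labels. The labels are binary, so coin flips imitate them better than their conditional probabilities do. We therefore ask what the OT-procedure estimates. It turns out that mini-batching, introduced to save computation, supplies the regularization that makes consistency possible.

Related criteria appear in domain adaptation (Courty et al., 2017) and, closest to our setting, in the batch Sinkhorn imputation of Muzellec et al. (2020). Feydy et al. (2019) prove that the population divergence identifies the target law. Mini-batching is known to displace the minimizers of transport losses (Bellemare et al., 2017; Fatras et al., 2021) and to favor averaged outputs (Stanczuk et al., 2021). To our knowledge, no earlier result says when freely optimized labels converge to the regression function. We give a necessary and sufficient condition, with its exact constant. Its sufficient part covers every critical point of the nonconvex criterion, and requires no smoothness of the regression function.

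Several ideas come from elsewhere. Sending one weight of the cost to 0 is a device of Carlier et al. (2010). Our threshold involves the self-transport kernel studied by Lavenant et al. (2024), and resembles the critical temperature in the clustering model of Rose et al. (1990). The doubling of the risk is familiar from nearest neighbor regression (Cover, 1968). Entropic potentials have been differentiated by Carlier and Laborde (2020) and Goldfeld et al. (2022), and in kernel and Sobolev norms by Kokot and Luedtke (2025) and Agarwal and Luedtke (2026). We differentiate them in a Hilbert algebra built from subconvolutive weights, a classical construction (see Das and Giannakis, 2023).

Section 2 describes the data and Section 3 the transport tools. Section 4 states the results, together with the expansion of the criterion on which they rest. Section 5 derives the results, and Section 6 discusses their scope. Appendix A proves the expansion.

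## 2 Data and statistical question

Let $\mathcal X$ be a compact metric space and $\mu$ the law of $(X,Y)\in\mathcal X\times\{0,1\}$. Let $\rho$ be the law of $X$, and set

$$\eta(x):=P(Y=1\mid X=x),\quad \sigma^2:=\eta(1-\eta),\quad \bar\eta:=\int\eta\,d\rho,\quad R^\star:=\int\sigma^2d\rho .$$

The couples $(X_i,Y_i)$, $i\le M$, and $(X'_n,Y'_n)$, $n\le N$, are independent with law $\mu$. Everything is observed except the $Y'_n$. For $\theta\in[0,1]^N$, define

$$\mathrm{Exc}(\theta):=\frac1N\sum_n(\theta_n-\eta(X_n'))^2,\qquad \mathrm{Soft}(\theta):=\frac1N\sum_n\theta_n(1-\theta_n).$$

If $\theta$ is computed from the observations, then conditioning on them shows that

$$\frac1N\sum_n(Y'_n-\theta_n)^2=R^\star+\mathrm{Exc}(\theta)+o_P(1).$$

Thus $R^\star$ is the Bayes risk and $\mathrm{Exc}$ is the excess risk. Predictions are *consistent* if $\mathrm{Exc}\to0$ and *asymptotically binary* if $\mathrm{Soft}\to0$. Convergence *uniformly over* a random set of vectors $\theta$ means that the largest deviation from the limit tends to 0 in probability. Outer probability is used where needed.

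## 3 Tools from entropic optimal transport

We fix $\gamma>0$ and a cost $c_0:\mathcal X^2\to\mathbb R_+$, and assume the following throughout.

**(A1)** The cost $c_0$ is symmetric, Lipschitz and zero on the diagonal. The Gibbs kernel $G:=e^{-c_0/\gamma}$ is positive definite and universal, that is, $\iint G\,d\xi\,d\xi>0$ for every nonzero finite signed measure $\xi$.

This holds when $\mathcal X\subset\mathbb R^d$ and $c_0$ is a positive definite quadratic form of $x-x'$, the type of cost used in the drought application.

**The Sinkhorn divergence.** On $\mathcal Z:=\mathcal X\times[0,1]$, given a *label weight* $a>0$, consider the cost

$$c_a((x,t),(x',t')):=c_0(x,x')+a(t-t')^2 .$$

For probability measures $\alpha,\beta$ on $\mathcal Z$, let $\mathcal W_\gamma(\alpha,\beta)$ be the minimum of $\int c_a\,dP+\gamma\,\mathrm{KL}(P\mid\alpha\otimes\beta)$ over their couplings $P$. Set

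$$\mathcal S_\gamma(\alpha,\beta):=\mathcal W_\gamma(\alpha,\beta)-\tfrac12\mathcal W_\gamma(\alpha,\alpha)-\tfrac12\mathcal W_\gamma(\beta,\beta).$$

A coupling is optimal when its density with respect to $\alpha\otimes\beta$ is $e^{-c_a/\gamma}$ times a positive continuous function of each argument.

The kernel $e^{-c_a/\gamma}$ is a tensor product of universal kernels, hence universal. By Feydy et al. (2019, Theorem 1 and Proposition 2), $\mathcal S_\gamma$ is therefore nonnegative and weakly continuous, and $\mathcal S_\gamma(\alpha,\beta_j)\to0$ if and only if $\beta_j\to\alpha$ weakly.

**The self-transport kernel.** There is a unique positive continuous function $w$ on $\mathcal X$ such that $w(x)=\int G(x,x')w(x')^{-1}\rho(dx')$ for all $x$ (see Lavenant et al., 2024, Section 2). Define

$$k(x,x'):=\frac{G(x,x')}{w(x)w(x')},\quad \bar k(x):=k(x,x),\quad Kh:=\int k(\cdot,x')h(x')\rho(dx'),\quad \|h\|_k^2:=\int hKh\,d\rho .$$

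Then $k>0$, $K1=1$, and $\|\cdot\|_k$ is a norm on $L^2(\rho)$. The Cauchy–Schwarz inequality for the kernel $k$ gives $1=(K1(x))^2\le\bar k(x)\|1\|_k^2=\bar k(x)$. Since $K\sigma^2\le1/4$, it follows that

$$\kappa_c:=\operatorname*{ess\,inf}_{x:\ \sigma^2(x)>0}\ \frac{\bar k(x)}{2K\sigma^2(x)}\ \ge\ 2. \tag{1}$$

Essential infima refer to $\rho$, and $\kappa_c=\infty$ exactly when $R^\star=0$.

## 4 What the predictions estimate

### 4.1 The optimization problem

Let $I\subset\{1,\dots,M\}$ and $J\subset\{1,\dots,N\}$ be independent uniform subsets of size $B$. Let $\alpha_I$ and $\beta^\theta_J$ be the empirical measures of $(X_i,Y_i)_{i\in I}$ and $(X'_n,\theta_n)_{n\in J}$. Given a *budget* $\tau\ge0$, we study

$$F(\theta):=E_{I,J}\,\mathcal S_\gamma(\alpha_I,\beta_J^\theta)\qquad\text{on}\qquad\mathcal T:=\{\theta\in[0,1]^N:\|\theta\|_1\le\tau\}. \tag{2}$$

Each step of Algorithm 1 in Nguyen et al. (2024) uses an unbiased estimator of $\nabla F$, and $\mathcal T$ is the constraint in both of their experiments. A point $\theta\in\mathcal T$ is *critical* if $\langle\nabla F(\theta),\theta'-\theta\rangle\ge0$ for all $\theta'\in\mathcal T$. Local minimizers on $\mathcal T$ are critical.

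We let $N\to\infty$. The parameters $M,B,a$ are deterministic functions of $N$, while $\tau$ may depend on the observations. We use two further assumptions.

**(A2)** $B\to\infty$, $B^2=O(\min(M,N))$, $a\to0$, and $aB/\gamma\to\kappa\in[0,\infty]$.

**(A3)** $(\bar\eta-\tau/N)_+=o_P(B^{-1/2})$.

Under the conditions on $B$ in (A2), assumption (A3) holds for every $\mu$ if $\tau=N$ (no budget) or if $\tau/N$ is the mean of the observed labels.

### 4.2 The threshold

For $0<\kappa<\infty$, let $v_\kappa$ minimize

$$\mathcal E_\kappa(v):=\int\bar k\,v\,d\rho+\kappa\|v-\sigma^2\|_k^2\qquad\text{subject to}\qquad 0\le v\le\sigma^2. \tag{3}$$

The minimizer exists and is unique, because $\mathcal E_\kappa$ is continuous and strictly convex on a bounded closed convex subset of $L^2(\rho)$.

**Theorem 1.** *Assume (A1)–(A3). Uniformly over the critical points of (2), $\mathrm{Exc}+\mathrm{Soft}\to R^\star$. Moreover:*

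1. *If $\kappa\le\kappa_c$, then $\mathrm{Exc}\to0$ uniformly over the critical points.*
2. *If $\kappa>\kappa_c$, there is $\delta_0>0$ such that, with probability tending to 1, every local minimizer satisfies $\mathrm{Exc}\ge\delta_0$. If $\kappa=\infty$, then $\mathrm{Exc}\to R^\star$ uniformly over the local minimizers.*
3. *If $0<\kappa<\infty$, then $\mathrm{Exc}\to\int v_\kappa\,d\rho$ uniformly over the global minimizers.*

For an example, let $\rho$ be uniform on a Euclidean sphere, $c_0(x,x')=\|x-x'\|_2^2$, and $\eta\in(0,1)$ be constant. Then $\bar k$ is constant, and $\sigma^2(1-\kappa_c/\kappa)_+$ satisfies the optimality conditions of (3). The mean squared error of the global minimizers therefore tends to

$$R^\star\big\{1+(1-\kappa_c/\kappa)_+\big\}.$$

A label weight that does not vanish is simpler to treat, and only requires the properties recalled in Section 3.

**Proposition 1.** *Assume (A1), $a\to a_\infty\in(0,\infty)$, $\min(M,N)\ge B\to\infty$, and $(\bar\eta-\tau/N)_+=o_P(1)$. Then $\mathrm{Exc}\to R^\star$ and $\mathrm{Soft}\to0$ uniformly over the global minimizers of (2). The same holds for the full-batch criterion, in which $I$ and $J$ contain all indices.*

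Together, these results give a tuning rule that requires no knowledge of $\mu$.

**Corollary 1 (universal consistency).** *Assume (A1), $B\to\infty$ and $B^2=O(\min(M,N))$. Let $a$ be bounded, and let the rule for choosing $\tau$ satisfy (A3) under every $\mu$. The following are equivalent:*

- *for every $\mu$, $\mathrm{Exc}\to0$ uniformly over the critical points;*
- *for every $\mu$, $\mathrm{Exc}\to0$ uniformly over the global minimizers;*
- *$\limsup aB/\gamma\le2$.*

### 4.3 On sparsity

With a quadratic cost, we can describe two ways in which binary predictions appear.

**Theorem 2.** *Let $\mathcal X\subset\mathbb R^d$ be compact, let $c_0$ be a positive definite quadratic form of $x-x'$, and let $\rho$ have a Lebesgue density.*

1. *For $0<\kappa<\infty$, there is a measurable set $A_\kappa$ such that $v_\kappa=\sigma^2\mathbf 1_{A_\kappa}$.*
2. *Assume (A2) and $\tau/N\to b\in(0,\bar\eta)$ in probability, with $\operatorname{ess\,inf}\eta<\bar\eta-b$. Uniformly over the critical points, $\mathrm{Soft}\to0$ and $\mathrm{Exc}\to\mathcal L(b)$, a constant that does not depend on $\kappa$. If $\operatorname{ess\,inf}\eta=0$, then $\mathcal L(b)\to R^\star$ as $b\uparrow\bar\eta$.*

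The proof of Theorem 1 identifies $\eta$ and $v_\kappa$ as the limiting conditional mean and variance of a globally optimal prediction given its covariate. Part 1 thus describes a separation into two phases. Outside $A_\kappa$ the predictions are the true probabilities. Inside $A_\kappa$ they are zeros and ones, with local frequency $\eta$.

Part 2 exhibits a discontinuity. Suppose that $\kappa\le2$, $R^\star>0$ and $\operatorname{ess\,inf}\eta=0$. The limiting mean squared error is $R^\star$ for $\tau=N\bar\eta$, but it is close to $2R^\star$ for $\tau=Nb$ with $b$ just below $\bar\eta$.

### 4.4 An expansion of the criterion

We identify a function on $\mathcal X$ with the vector of its values at the $X'_n$. Powers of vectors are taken entrywise. Set

$$\epsilon:=\frac{2a}\gamma,\qquad\lambda:=\frac1B+\epsilon,\qquad\Gamma:=\frac N{2a}\nabla F,\qquad K_Nu:=\frac1N\sum_nk(\cdot,X'_n)u_n,$$

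$$V_\theta:=K_N(\theta^2)-(K_N\theta)^2-K\eta+(K\eta)^2,\qquad q_\theta:=\frac{\bar k}B+\epsilon V_\theta .$$

**Proposition 2.** *Assume (A1) and (A2). For each $p>0$ there is a compact set $\mathcal C\subset C(\mathcal X)$ such that, for large $N$, the following holds with probability at least $1-p$. For every $\theta\in[0,1]^N$ there is $r_\theta\in\mathcal C$ such that, for all $n,n'$,*

$$\Gamma_n(\theta)=K_N(\theta-\eta)(X'_n)+q_\theta(X'_n)\,\theta_n+\lambda\, r_\theta(X'_n)+O(\lambda^{3/2}), \tag{4}$$

$$\partial_{n'}\Gamma_n(\theta)=q_\theta(X'_n)\mathbf 1\{n=n'\}+O(\lambda^{3/2}). \tag{5}$$

*The implied constants are deterministic and independent of $N,\theta,n,n'$.*

The first term of (4) determines the local averages of $\theta$, but is insensitive to rapid oscillations. These are governed by $q_\theta$. Its part $\bar k/B$ arises because each point is partly transported to itself within its batch, and it acts as a ridge penalty. Its part $\epsilon V_\theta$ rewards predictions that are as dispersed as the labels. The threshold (1) is where the two parts balance.

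## 5 From the expansion to the theorems

### 5.1 Passing to the limit

We first remove the randomness. Suppose that a probabilistic conclusion of Theorem 1 or 2 fails. Along a subsequence, a vector $\theta$ violating it by a fixed margin then exists with probability at least $2p$, for some $p>0$. For each large $N$ we can select a realization on which:

- such a $\theta$ exists;
- (4) and (5) hold;
- each of the finitely many convergences in probability used below holds with a deterministic vanishing bound.

It therefore suffices to consider such deterministic sequences, and to prove each conclusion along a further subsequence.

By compactness and the law of large numbers, we may assume that the empirical measure of $(X'_n,\eta(X'_n),\theta_n)_{n\le N}$ converges weakly to the law of a triplet $(X,\eta(X),\Theta)$ with $X\sim\rho$. This convergence is uniform over compact families of continuous test functions. Let

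$$m(x):=E[\Theta\mid X=x],\qquad v(x):=\operatorname{Var}(\Theta\mid X=x).$$

Write $\langle u,u'\rangle_N:=N^{-1}\sum_nu_nu'_n$ and $|u|_k^2:=\langle K_Nu,u\rangle_N$. Note that $|u|_k\le(\max k)^{1/2}\|u\|_1/N$ and $|\theta-\eta|_k\to\|m-\eta\|_k$.

**Lemma 1.** *Suppose that $m=\eta$. Set $u:=\theta-\eta$ and $\pi:=\lim\epsilon/\lambda=2\kappa/(1+2\kappa)$, with $\pi=1$ if $\kappa=\infty$. For $s\in[0,1]$, let*

$$q^{(s)}:=(1-\pi)\bar k+\pi K(s^2v-\sigma^2).$$

*Then $0\le v\le\sigma^2$, $\mathrm{Exc}\to\int v\,d\rho$ and $\mathrm{Soft}\to\int(\sigma^2-v)\,d\rho$. Uniformly in $s$, we have $q_{\eta+su}/\lambda\to q^{(s)}$ in $C(\mathcal X)$ and*

$$\langle\Gamma(\eta+su),u\rangle_N=s|u|_k^2+\lambda s\int q^{(s)}v\,d\rho+o(\lambda). \tag{6}$$

*Proof.* The first three claims follow from weak convergence and $E[\Theta(1-\Theta)\mid X]=\sigma^2-v$.

Next, $K_N(\eta+su)\to K\eta$ and $K_N((\eta+su)^2)\to K(\eta^2+s^2v)$ uniformly. Hence $V_{\eta+su}\to K(s^2v-\sigma^2)$, which gives the limit of $q_{\eta+su}/\lambda$.

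Finally, $\Theta-\eta(X)$ is centered given $X$. Therefore $\sup_{r\in\mathcal C}|\langle r,u\rangle_N|\to0$ and, uniformly in $s$,

$$\langle q^{(s)}\cdot(\eta+su),u\rangle_N\to s\int q^{(s)}v\,d\rho .$$

Substituting these limits in (4) gives (6). ∎

### 5.2 Proof of Theorem 1

- **Critical points satisfy $m=\eta$ and $\int q^{(1)}v\,d\rho\le0$.**

  *Proof:* Multiply the vector $\eta$ by the largest factor in $[0,1]$ that makes it feasible, and write the result as $\eta-\xi$. By (A3) and $N^{-1/2}=o(B^{-1/2})$,
  $$\|\xi\|_1/N=(\|\eta\|_1/N-\tau/N)_+=o(B^{-1/2}).$$
  In particular $|\xi|_k^2=o(\lambda)$.

  With $u=\theta-\eta$, criticality gives $\langle\Gamma(\theta),u+\xi\rangle_N\le0$. By (4), $\Gamma(\theta)=K_Nu+O(\lambda)$ entrywise. So $|u|_k\to0$, and $m=\eta$. The same estimate gives
  $$\langle\Gamma(\theta),\xi\rangle_N\ge-|u|_k|\xi|_k-o(\lambda)\ge-|u|_k^2-o(\lambda).$$
  Adding (6) at $s=1$ and dividing by $\lambda$ proves the claim. Lemma 1 now also gives $\mathrm{Exc}+\mathrm{Soft}\to R^\star$.

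- **Part 1 holds.**

  *Proof:* If $R^\star=0$, then $v=0$ by Lemma 1. Otherwise $\kappa\le\kappa_c<\infty$, and the previous inequality reads
  $$\int(\bar k-2\kappa K\sigma^2)\,v\,d\rho+2\kappa\|v\|_k^2\le0 .$$
  Since $v$ vanishes where $\sigma^2$ does, (1) shows that both terms are nonnegative. If $\kappa>0$, the second forces $v=0$. If $\kappa=0$, the first does.

- **Local minimizers satisfy $q^{(1)}\ge0$ almost everywhere on $\{v<\sigma^2\}$.**

  *Proof:* Fix $\delta>0$. Suppose that two distinct indices $n,n'$ both have a prediction in $(0,1)$ and a covariate at which $q^{(1)}<-\delta$. Transferring a small amount between $\theta_n$ and $\theta_{n'}$, in either direction, preserves feasibility. By (5) and Lemma 1, the second derivative of $F$ along this transfer is at most $(2a\lambda/N)(-2\delta+o(1))$. For large $N$ this contradicts local minimality.

  So there is at most one such index, and
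  $$\frac1N\sum_n\theta_n(1-\theta_n)\big(-q^{(1)}(X'_n)-\delta\big)_+\to0 .$$
  This gives $\int(\sigma^2-v)(-q^{(1)}-\delta)_+\,d\rho=0$. Let $\delta\downarrow0$.

- **Part 2 holds.**

  *Proof:* If $\kappa=\infty$, then $q^{(1)}=-K(\sigma^2-v)$. Since $k>0$, this function is negative everywhere unless $v=\sigma^2$ almost everywhere. The previous step forces $v=\sigma^2$.

  If $\kappa_c<\kappa<\infty$, choose $\delta>0$ such that
  $$A:=\{\sigma^2>0\}\cap\{K\sigma^2-\bar k/(2\kappa)>\delta\}$$
  has positive measure. Either $v=\sigma^2$ almost everywhere on $A$, or $q^{(1)}(x)\ge0$ at some $x\in A$. In the second case $Kv(x)>\delta$. In both cases
  $$\int v\,d\rho\ge\min\Big\{\int_A\sigma^2d\rho,\ \frac{\delta}{\max k}\Big\}>0 .$$
  This bound does not depend on the sequence, and we take $\delta_0$ to be half of it.

- **Part 3 holds.**

  *Proof:* For any sequence with $m=\eta$, write $F(\theta)-F(\eta)=2a\int_0^1\langle\Gamma(\eta+su),u\rangle_N\,ds$. Using (6) and $B\lambda\to1+2\kappa$, we obtain
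  $$\frac Ba\,[F(\theta)-F(\eta)]=B|\theta-\eta|_k^2+\mathcal E_\kappa(v)-\mathcal E_\kappa(0)+o(1). \tag{7}$$
  With the convention $0/0=0$, define a competitor by
  $$\tilde\theta_n:=\eta(X'_n)+\sqrt{v_\kappa(X_n')/\sigma^2(X_n')}\;\big(Y'_n-\eta(X'_n)\big)\in[0,1].$$
  Its conditional mean is $\eta$ and its conditional variance is $v_\kappa$. By independence, $E|\tilde\theta-\eta|_k^2\le\max k/N$ and $\|\tilde\theta\|_1/N=\bar\eta+O_P(N^{-1/2})$.

  Rescale $\tilde\theta$ to meet the budget. By (A3), this moves it by $o(B^{-1/2})$ in the norm $\|\cdot\|_1/N$. For the resulting feasible sequence, the right-hand side of (7) tends to $\mathcal E_\kappa(v_\kappa)-\mathcal E_\kappa(0)$.

  Global minimizers are critical, so (7) applies to them as well. It follows that $\mathcal E_\kappa(v)\le\mathcal E_\kappa(v_\kappa)$, whence $v=v_\kappa$. ∎

### 5.3 Proofs of Proposition 1 and Corollary 1

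*Proof of Proposition 1.* Replacing $a$ by $a_\infty$ changes $\mathcal S_\gamma$ by at most $2|a-a_\infty|$. Let $\beta^\theta$ be the empirical measure of all the $(X'_n,\theta_n)$. A batch average of a continuous function $h$ has variance at most $\|h\|_\infty^2/B$, whatever $\theta$. Moreover, $\mathcal S_\gamma$ is uniformly continuous on the compact set of pairs of probability measures. Hence, with the weight $a_\infty$ on the right-hand side,

$$F(\theta)=\mathcal S_\gamma(\mu,\beta^\theta)+o_P(1)\quad\text{uniformly in }\theta .$$

The same is true of the full-batch criterion.

The vector $(Y'_n)_n$, rescaled to meet the budget, makes the right-hand side $o_P(1)$. Therefore $\beta^\theta\to\mu$ weakly, uniformly over the global minimizers. This gives $\mathrm{Soft}\to0$. Approximating $\eta$ in $L^1(\rho)$ by continuous functions with values in $[0,1]$ gives $\mathrm{Exc}\to E(Y-\eta(X))^2=R^\star$. ∎

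*Proof of Corollary 1.* If $\limsup aB/\gamma\le2$, then every subsequence has a further subsequence satisfying (A2) with $\kappa\le2\le\kappa_c$. Theorem 1 gives the first assertion, which implies the second.

Otherwise, extract a subsequence with $aB/\gamma\to\kappa>2$ and $a\to a_\infty$. Take $\eta\equiv1/2$, and take any $\rho$ whose support is so small that $G\ge1-\delta$ on its square. With $l:=\int w^{-1}d\rho$, we have $(1-\delta)l\le w\le l$ on the support. Hence $l\ge1/l$, so $w\ge1-\delta$ there. Consequently $\kappa_c\le2(1-\delta)^{-2}<\kappa$ for small $\delta$.

The global minimizers are then inconsistent, by Theorem 1 if $a_\infty=0$ and by Proposition 1 if $a_\infty>0$. ∎

### 5.4 Proof of Theorem 2

For bounded $h$ and $x\in\mathbb R^d$, let $\mathcal G[h](x):=\int G(x,x')h(x')w(x')^{-1}\rho(dx')$. This function is real analytic and vanishes at infinity. On $\mathcal X$ we have $w=\mathcal G[1]$, $\bar k=w^{-2}$ and $Kh=\mathcal G[h]/w$. Recall that the zero set of a nonzero real analytic function on $\mathbb R^d$ is Lebesgue null.

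*Part 1.* Almost everywhere on $\{0<v_\kappa<\sigma^2\}$, optimality in (3) gives $\bar k=2\kappa K(\sigma^2-v_\kappa)$, that is,

$$1-2\kappa\,\mathcal G[1]\,\mathcal G[\sigma^2-v_\kappa]=0 .$$

The left-hand side is analytic and tends to 1 at infinity. The set is therefore $\rho$-null.

*Part 2.* Let $\mathcal M_b$ be the set of measurable functions from $\mathcal X$ to $[0,1]$ whose integral is at most $b$. Clearly $m\in\mathcal M_b$. A continuous $m'\in\mathcal M_b$ with integral less than $b$ defines a feasible vector for large $N$. Criticality and (4) then yield

$$\int(m'-m)\,K(m-\eta)\,d\rho\ge0 .$$

Such functions $m'$ are dense in $\mathcal M_b$ for the $L^2(\rho)$ norm. Thus $m$ is the unique minimizer $m_b$ of $\|\cdot-\eta\|_k^2$ on $\mathcal M_b$.

Suppose that $A:=\{0<m_b<1\}$ has positive measure. Consider bounded perturbations with zero integral, supported on the sets $\{\delta<m_b<1-\delta\}$. They show that $K(m_b-\eta)$ equals a constant $-s$ almost everywhere on $A$. Since $K1=1$, the function $\mathcal G[m_b-\eta+s]$ vanishes on a set of positive Lebesgue measure, hence everywhere.

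It follows that $\|m_b-\eta+s\|_k=0$, so $m_b=\eta-s$. Then, almost everywhere,

$$\eta\ge s=\bar\eta-\int m_b\,d\rho\ge\bar\eta-b,$$

contrary to the assumption.

Hence $m_b$ takes only the values 0 and 1, and $\Theta=m_b(X)$ almost surely. This gives $\mathrm{Soft}\to0$ and

$$\mathrm{Exc}\to\mathcal L(b):=\int(m_b-\eta)^2d\rho=\int\big[m_b(1-2\eta)+\eta^2\big]d\rho .$$

If $\operatorname{ess\,inf}\eta=0$, this applies to every $b\in(0,\bar\eta)$. Comparison with $(b/\bar\eta)\eta\in\mathcal M_b$ shows that $\|m_b-\eta\|_k\to0$ as $b\uparrow\bar\eta$. The family $(m_b)$ is bounded in $L^2(\rho)$, and its only possible weak limit is therefore $\eta$. So $\mathcal L(b)\to\int(\eta-\eta^2)\,d\rho=R^\star$. ∎

## 6 Discussion

In the regime studied here, and with a sufficient budget, the ratio $aB/\gamma$ decides whether the OT-procedure estimates the probabilities of the labels or imitates the labels themselves. Larger batches can therefore make the predictions worse. The choice $a\le2\gamma/B$ gives consistency under every law, and the constant 2 cannot be increased.

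The analysis also bears on the *hybrid procedure* of Nguyen et al. (2024), which takes the geometric mean of $\theta_n$ and the output of a classifier. Suppose that $\kappa=\infty$ in Theorem 1 and that the classifier returns $\eta$. For local minimizers, $\Theta$ is Bernoulli with parameter $\eta(X)$. The limiting excess risk of the hybrid is then

$$E\big(\sqrt{\eta(X)\Theta}-\eta(X)\big)^2=2\int\eta^2(1-\sqrt\eta)\,d\rho .$$

For $\eta\equiv0.05$ this is about 8% of $R^\star$, against 100% for the OT-procedure alone.

Our results concern critical points of the averaged criterion, and do not cover finitely many stochastic iterations. They assume that both samples have the same law. Their error terms are not uniform in $\gamma$, and $\kappa_c$ can be very large when $\gamma$ is small relative to the spread of the covariates. In particular, the drought application has $aB/\gamma\approx4350$, but our theorems do not say on which side of a finite-sample transition it lies. Natural next steps are to let $\gamma$ vanish with $B$, to allow batches larger than $\sqrt N$, and to treat covariate shift.

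## References

M. Agarwal and A. Luedtke. Sinkhorn treatment effects: a causal optimal transport measure. arXiv:2605.08485, 2026.

N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.*, 68, 1950.

M. G. Bellemare, I. Danihelka, W. Dabney, S. Mohamed, B. Lakshminarayanan, S. Hoyer, and R. Munos. The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743, 2017.

G. Carlier and M. Laborde. A differential approach to the multi-marginal Schrödinger system. *SIAM J. Math. Anal.*, 52, 2020.

G. Carlier, A. Galichon, and F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM J. Math. Anal.*, 41, 2010.

N. Courty, R. Flamary, A. Habrard, and A. Rakotomamonjy. Joint distribution optimal transportation for domain adaptation. In *NeurIPS*, 2017.

T. M. Cover. Estimation by the nearest neighbor rule. *IEEE Trans. Inform. Theory*, 14, 1968.

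S. Das and D. Giannakis. On harmonic Hilbert spaces on compact abelian groups. *J. Fourier Anal. Appl.*, 29, 2023.

K. Fatras, Y. Zine, S. Majewski, R. Flamary, R. Gribonval, and N. Courty. Minibatch optimal transport distances; analysis and applications. arXiv:2101.01792, 2021.

J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, and G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. In *AISTATS*, 2019.

Z. Goldfeld, K. Kato, G. Rioux, and R. Sadhu. Limit theorems for entropic optimal transport maps and the Sinkhorn divergence. arXiv:2207.08683, 2022.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

A. Kokot and A. Luedtke. Coreset selection for the Sinkhorn divergence and generic smooth divergences. arXiv:2504.20194, 2025.

H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer, and L. Tamanini. The Riemannian geometry of Sinkhorn divergences. arXiv:2405.04987, 2024.

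B. Muzellec, J. Josse, C. Boyer, and M. Cuturi. Missing data imputation using optimal transport. In *ICML*, 2020.

T. T. Y. Nguyen, G. Ecoto, and A. Chambaz. Making sparse predictions, and forecasting the requests of the government declaration of natural disaster for a drought event in France. Preprint, June 2024.

K. Rose, E. Gurewitz, and G. C. Fox. Statistical mechanics and phase transitions in clustering. *Phys. Rev. Lett.*, 65, 1990.

J. Stanczuk, C. Etmann, L. M. Kreusser, and C.-B. Schönlieb. Wasserstein GANs work because they fail (to approximate the Wasserstein distance). arXiv:2103.01678, 2021.

## A Appendix: proving the expansion

We need a norm in which batches concentrate at the rate $B^{-1/2}$ and in which optimal couplings depend smoothly on their marginals. Section A.1 constructs the norm, Section A.2 proves smoothness, and Section A.3 proves Proposition 2.

### A.1 Preliminaries

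**On a Hilbert algebra of functions.** Write $z=(x,t)$, and let $t$ also denote the second coordinate function on $\mathcal Z$. Set

$$L:=2(1+\max k),\qquad\ell(z,z'):=\frac{k(x,x')+tt'}L,\qquad\Lambda:=\sum_{j\ge0}\frac{\ell^j}{(1+j)^2}.$$

Let $\mathcal A$ be the reproducing kernel Hilbert space (RKHS) of $\Lambda$, and $\mathcal A^*$ its dual. Let $\mathcal A_0\subset\mathcal A$ be the closed subspace of functions that do not depend on $t$.

Write $\preceq$ for the positive semidefinite order on kernels. We use two facts from Aronszajn (1950). A function $h$ lies in the unit ball of $\mathcal A$ if and only if $h\otimes h\preceq\Lambda$. The RKHS of any kernel dominated by a multiple of $\Lambda$ embeds continuously in $\mathcal A$.

Since $\sum_{i=0}^j(1+i)^{-2}(1+j-i)^{-2}\le14(1+j)^{-2}$, we have $\Lambda^2\preceq14\Lambda$. The Schur product theorem then gives

$$\|hh'\|_{\mathcal A}\le\sqrt{14}\,\|h\|_{\mathcal A}\|h'\|_{\mathcal A}.$$

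Moreover $1,t\in\mathcal A$, and the RKHS of $k$ embeds continuously in $\mathcal A_0$. In particular, $h\mapsto1/h$ is smooth near 1 in $\mathcal A$.

The kernel $\ell$ has the feature map $\varphi(z)=L^{-1/2}(k(x,\cdot),t)$, with $\|\varphi\|^2\le1/2$. So $\Lambda$ has the feature map $((1+j)^{-1}\varphi(z)^{\otimes j})_{j\ge0}$. This series and its derivative in $t$ converge uniformly. Hence $z\mapsto\delta_z\in\mathcal A^*$ is continuous, and it is continuously differentiable in $t$ with bounded derivative.

Consequently, bounded subsets of $\mathcal A$ are uniformly bounded and equicontinuous, so the embedding $\mathcal A\to C(\mathcal Z)$ is compact. Finite signed measures define elements of $\mathcal A^*$. A weakly convergent sequence of measures with bounded total variation converges in $\mathcal A^*$.

For $\nu\in\mathcal A^*$ and $h\in\mathcal A$, write $h\nu:=\nu(h\,\cdot)$. The formula $H\nu(x):=\nu(k(x,\cdot))$ defines a bounded operator $H:\mathcal A^*\to\mathcal A_0$. Indeed, $H\nu$ represents the restriction of $\nu$ to the RKHS of $k$. The operators

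$$H_\epsilon\nu:=\sum_{j\ge0}\frac{\epsilon^j}{j!}\,t^jH(t^j\nu)$$

from $\mathcal A^*$ to $\mathcal A$ depend analytically on $\epsilon$. For a measure $\nu$, we have $H_\epsilon\nu(z)=\int k(x,x')e^{\epsilon tt'}\nu(dz')$.

**On sampling.** Let $\hat\nu$ be the empirical measure of $j$ points of $\mathcal Z$. Suppose that they are drawn either independently from $\nu$, or without replacement from a finite family with empirical measure $\nu$. Then

$$E\hat\nu=\nu,\qquad E\|\hat\nu-\nu\|_{\mathcal A^*}^4\le Cj^{-2}, \tag{8}$$

with $C$ independent of $\nu$.

For independent draws, expand the fourth power of the norm of a sum of bounded centered vectors. Only $O(j^2)$ terms have nonzero expectation.

For draws without replacement, we use Hoeffding (1963, Theorem 4): the expectation of a continuous convex function of a real sample sum is no larger than with replacement. This transfers to vectors through $3\|u\|^4=E\langle Z,u\rangle^4$, where $Z$ is standard Gaussian on the finite-dimensional span of the family.

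### A.2 The optimal coupling is smooth in the label weight and the marginals

Let $\mathcal K$ be the set of signed measures on $\mathcal Z$ with total variation at most 3 and $\mathcal X$-marginal $\rho$. It is compact in $\mathcal A^*$. Product spaces carry the maximum norm.

**Lemma 2.** *There is $d_0>0$ such that, for $(\epsilon,\alpha,\beta)$ in the open $d_0$-neighborhood $U$ of $\{0\}\times\mathcal K^2$ in $\mathbb R\times(\mathcal A^*)^2$, the system*

$$f=l\,H_\epsilon(\beta/g),\qquad g=H_\epsilon(\alpha/f),\qquad\mu(f)=1 \tag{9}$$

*has a unique solution $(f,g,l)$ in a fixed small ball around $(1,1,1)$ in $\mathcal A^2\times\mathbb R$. The solution is smooth on $U$, with bounded derivatives up to order three. It equals $(1,1,1)$ on $\{0\}\times\mathcal K^2$.*

*When $\epsilon=0$, the functions $f$ and $g$ belong to $\mathcal A_0$. They are then unchanged if functionals vanishing on $\mathcal A_0$ are added to $\alpha$ and $\beta$, within $U$.*

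*Proof.* On $\{0\}\times\mathcal K^2$, the triplet $(1,1,1)$ solves (9) because $K1=1$. The linearization in the unknowns is

$$(\phi,\psi,s)\mapsto\big(\phi+H(\psi\beta)-s,\ \psi+H(\phi\alpha),\ \mu(\phi)\big).$$

It is the identity plus a compact operator, because the terms involving $H$ factor through $C(\mathcal Z)$.

An element of its kernel has $\phi,\psi\in\mathcal A_0$, so that $\psi=-K\phi$ and $\phi=s+K^2\phi$. Integrating against $\rho$ gives $s=0$. The Markov operator $K$ contracts oscillations by the factor $1-\min k<1$, so $\phi$ is constant. Then $\mu(\phi)=0$ gives $\phi=\psi=0$.

By the Fredholm alternative the linearization is invertible. By compactness of $\mathcal K$, its inverse is uniformly bounded. The derivatives of the equations, up to any fixed order, are bounded near these points. The implicit function theorem therefore applies with uniform radii and bounds, and the local solutions agree by uniqueness in the common ball.

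The last two assertions follow from $H(\mathcal A^*)\subset\mathcal A_0$ and from uniqueness. ∎

We take the ball small enough that $f,g\ge1/2$ pointwise. Define two smooth maps from $U$ to $\mathcal A$, with bounded derivatives up to order three:

$$T(\epsilon,\alpha,\beta):=\frac{H_\epsilon(t\alpha/f)}{g},\qquad D(\epsilon,\alpha,\beta):=T(\epsilon,\beta,\beta)-T(\epsilon,\alpha,\beta).$$

Suppose that $\alpha,\beta$ are probability measures and that $\epsilon=2a/\gamma$. Integrating the first two equations of (9) against $\alpha/f$ and $\beta/g$ gives $l=1$. So $k(x,x')e^{\epsilon tt'}/(f(z)g(z'))$ is the density of a coupling, and it has the optimal form recalled in Section 3. Thus $T(\epsilon,\alpha,\beta)(z')$ is the mean label of the $\alpha$-point coupled with $z'$.

### A.3 The derivatives of $F$ satisfy (4) and (5)

Let $z_n:=(X'_n,\theta_n)$. Let $\bar\alpha$ and $\beta^\theta$ be the empirical measures of all the $(X_i,Y_i)$ and all the $z_n$. Let $\rho^\eta$ be the law of $(X,\eta(X))$. By (8) and (A2), there is $C_0$ such that

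$$\|\bar\alpha-\mu\|_{\mathcal A^*}+\|\beta^\eta-\rho^\eta\|_{\mathcal A^*}\le C_0/B \tag{10}$$

with probability at least $1-p$. We fix data satisfying (10). From now on, expectations refer only to the batches, and all bounds are uniform in $\theta,n,n'$.

The symbol $\mathcal R$ denotes a function of $x$ that stays in a fixed bounded equicontinuous family. It may change from line to line and depend on $N$, $\theta$ and the data, but not on $n$ or $t$.

Set $\omega:=(0,\bar\alpha,\beta^\theta)$. Both $\mu$ and $\beta^\theta-\beta^\eta+\rho^\eta$ belong to $\mathcal K$. Hence $\omega$ and $(0,\beta^\theta,\beta^\theta)$ are within $O(1/B)$ of $\{0\}\times\mathcal K^2$. At both points, $f$ and $g$ equal $1+O(1/B)$ in $\mathcal A_0$. The proof continues in four steps.

- **The value and first derivatives of $D$ at $\omega$ satisfy**
  $$D(\omega)(x,t)=K_N(\theta-\eta)(x)+\mathcal R(x)/B, \tag{11}$$
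  $$\partial_\epsilon D(\omega)(x,t)=t\,\{V_\theta(x)+O(1/B)\}+\mathcal R(x), \tag{12}$$
  $$\partial_\beta D(\omega)[\delta_{(x,t)}-\delta_{(x,0)}]=t\,\{k(x,\cdot)+O(1/B)\}, \tag{13}$$
  **where the terms in braces do not depend on $t$.**

  *Proof:* We have $H(t\beta^\theta)=K_N\theta$. By (10), both $H(t\bar\alpha)$ and $K_N\eta$ equal $K\eta+O(1/B)$ in $\mathcal A_0$. This gives (11).

  For (12), write $T=H_\epsilon(t\alpha/f)/H_\epsilon(\alpha/f)$. At $\epsilon=0$ we have $\partial_\epsilon H_\epsilon\nu=tH(t\nu)$. The terms containing $\partial_\epsilon f$ appear inside $H$, so they lie in $\mathcal A_0$. Hence $\partial_\epsilon T$ is affine in $t$, with slope
  $$H(t^2\alpha/f)/g-\big(H(t\alpha/f)/g\big)^2 .$$
  Up to $O(1/B)$, this slope is $K_N(\theta^2)-(K_N\theta)^2$ for $\alpha=\beta^\theta$. For $\alpha=\bar\alpha$ it is $K\eta-(K\eta)^2$, because $Y^2=Y$. The intercept is the restriction to $t=0$ of a bounded element of $\mathcal A$, hence of the form $\mathcal R$.

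  For (13), the functional $\delta_{(x,t)}-\delta_{(x,0)}$ vanishes on $\mathcal A_0$. By Lemma 2, moving $\beta$ in this direction changes neither $f$ nor $g$. So $T(0,\bar\alpha,\beta)$ is unchanged, while $T(0,\beta,\beta)$ has derivative $t\,k(x,\cdot)/(f(x)g)$.

- **For $n\in J$, the quantity $\Delta_n(I,J):=\frac B{2a}\partial_n\mathcal S_\gamma(\alpha_I,\beta^\theta_J)$ satisfies $|\Delta_n|\le1$ and $|\partial_{n'}\Delta_n|\le1+3\epsilon$. It equals $D(\epsilon,\alpha_I,\beta^\theta_J)(z_n)$ whenever $(\epsilon,\alpha_I,\beta^\theta_J)\in U$.**

  *Proof:* Let $P$ and $Q$ be the optimal $B\times B$ coupling matrices for $(\alpha_I,\beta^\theta_J)$ and $(\beta^\theta_J,\beta^\theta_J)$. They are nondegenerate minimizers in the relative interior of the transport polytope, hence smooth in $\theta$. The matrix $Q$ is symmetric. As in Nguyen et al. (2024, equation (8)), the envelope theorem gives
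  $$\Delta_n=B\sum_{j\in J}Q_{jn}\theta_j-B\sum_{i\in I}P_{in}Y_i .$$
  This proves the first and last claims.

  Let a dot denote $\partial_{n'}$, and let $C$ be the cost matrix associated with $P$. The matrix with entries $\gamma\log P_{ij}+C_{ij}$ is the sum of a row term and a column term. Differentiate this relation and sum against $\dot P$, whose marginals vanish. We get $\gamma\sum\dot P^2/P=-\sum\dot P\dot C$. The Cauchy–Schwarz inequality then gives
  $$\sum\dot P^2/P\le\gamma^{-2}\sum P\dot C^2\le2\epsilon^2/B .$$
  The last bound holds because $|\dot C|\le2a$ and $\dot C$ is supported on at most one row and one column. The same argument applies to $Q$.

  A second use of the Cauchy–Schwarz inequality bounds $B\sum_i|\dot P_{in}|$ and $B\sum_j|\dot Q_{jn}|$ by $\sqrt2\,\epsilon$. The remaining term of $\dot\Delta_n$ is $BQ_{n'n}\le1$ if $n'\in J$, and zero otherwise.

- **Expansion (4) holds.**

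  *Proof:* If $n\in J$, let $J^n:=J$. Otherwise, obtain $J^n$ by replacing a uniformly chosen element of $J$ with $n$. Then $J^n$ has the law of $J$ given $n\in J$, so $\Gamma_n=E\,\Delta_n(I,J^n)$. Put
  $$h:=(\epsilon,\ \alpha_I-\bar\alpha,\ \beta^\theta_{J^n}-\beta^\theta),\qquad h_0:=(0,\ \alpha_I-\bar\alpha,\ \beta^\theta_J-\beta^\theta).$$
  We have $\|h-h_0\|=O(\lambda)$ and, by (8), $E\|h_0\|^4=O(B^{-2})$. Hence $E\|h\|^4=O(\lambda^2)$. A direct computation gives
  $$Eh=\Big(\epsilon,\ 0,\ \frac{N-B}{B(N-1)}(\delta_{z_n}-\beta^\theta)\Big),\qquad\frac{N-B}{B(N-1)}=\frac1B+O(\lambda^2). \tag{14}$$

  For large $N$, Taylor's formula shows that on the event $\{\|h\|<d_0/2\}$,
  $$\Delta_n(I,J^n)=\big\{D(\omega)+D'(\omega)h+\tfrac12D''(\omega)[h,h]\big\}(z_n)+O(\|h\|^3).$$
  This also holds off that event, where $\|h\|$ is bounded below and $|\Delta_n|\le1$. The remainder has expectation $O(\lambda^{3/2})$.

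  Replacing $h$ by $h_0$ in the quadratic term costs $O(\lambda^{3/2})$ in expectation. The first component of $h_0$ is zero, and $D(0,\cdot,\cdot)$ takes values in $\mathcal A_0$. Therefore $E\,D''(\omega)[h_0,h_0]$ is an element of $\mathcal A_0$ of norm $O(1/B)$ that does not depend on $n$. It has the form $\mathcal R/B$.

  For the linear term, use (14) and split
  $$\delta_{z_n}-\beta^\theta=(\delta_{z_n}-\delta_{(X_n',0)})+(\delta_{(X'_n,0)}-\beta^\theta).$$
  The function $x\mapsto\partial_\beta D(\omega)[\delta_{(x,0)}-\beta^\theta](x)$ has the form $\mathcal R$. Indeed, $\partial_\beta D(\omega):\mathcal A^*\to\mathcal A_0$ is uniformly bounded, and $x\mapsto\delta_{(x,0)}$ is uniformly continuous. By (12) and (13), the linear term thus has expectation
  $$q_\theta(X'_n)\theta_n+\lambda\mathcal R(X'_n)+O(\lambda^2).$$
  Together with (11), this gives (4). The Arzelà–Ascoli theorem supplies the compact set $\mathcal C$.

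- **Expansion (5) holds.**

  *Proof:* We have $\partial_{n'}\Gamma_n=E\,\partial_{n'}\Delta_n(I,J^n)$. The event $\{\|h\|\ge d_0/2\}$ has probability $O(\lambda^2)$. By the second step, it contributes $O(\lambda^2)$. On its complement, the chain rule gives
  $$\partial_{n'}\Delta_n=\mathbf 1\{n'=n\}\,\partial_tD(\omega+h)(z_n)+\frac{\mathbf 1\{n'\in J^n\}}B\,\partial_\beta D(\omega+h)[\partial_t\delta_{z_{n'}}](z_n).$$

  If $n'\ne n$, only the second term is present. It is $O(1/B)$, and it is nonzero with probability at most $B/N$. Its contribution is $O(1/N)=O(\lambda^2)$.

  If $n'=n$, recall that $\partial_tD$ vanishes when $\epsilon=0$. Integrating in $\epsilon$ and using (12), the first term is $\epsilon\{V_\theta(X'_n)+O(\|h\|+1/B)\}$. By (13), the second is $B^{-1}\{\bar k(X'_n)+O(\|h\|+1/B)\}$. Since $E\|h\|=O(\lambda^{1/2})$, their sum contributes $q_\theta(X'_n)+O(\lambda^{3/2})$.

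Proposition 2 is proved. ∎
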